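\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\numberwithin{equation}{section}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Concavity and Condensation of the Joint Likelihood for Interval-Censored Competing Risks Data:\\ When Variable Selection Picks Pure Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint variable selection for competing risks fits a transformation model to the cumulative incidence of every cause and penalizes a single likelihood. Existing theory takes all these models to be correct, although they can easily assign a total probability above one. We drop this assumption, for interval-censored data with known causes and time-independent covariates. We first prove that the log-likelihood is concave in the coefficients and log baselines for all logarithmic transformations from proportional hazards to proportional odds. We then suppose that $d\ge3$ covariates with a positive density on a cube have nonzero limiting effects, and that the study ends with a common examination preceded by a period without dropout. We exclude the case of exactly two causes that both have proportional odds. Under regularity conditions, if few subjects remain event-free, the mean score does not vanish at the least false parameter, and a bounded number of subjects balance it. In this condensed state the maximum likelihood estimator converges no faster than $n^{-1/d}$. The rate is exact if $d\ge5$ or visits follow a finite schedule. The likelihood ratio statistic for pure noise covariates has order $n^{1-1/d}$, and its limit is given by a linear program over Poisson processes. The Lasso selects noise at every penalty level $o(n)$. The sharp penalty threshold is $n^{1-1/d}$ for best subset selection and, under further nondegeneracy conditions, for broken adaptive ridge regression. Bounding the total probability over the whole cube is a convex constraint that restores correct selection among $e^{o(n)}$ noise covariates.
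\end{abstract}

\section{Introduction}

When a disease is detected by periodic testing, its onset is located only between two visits. If the disease has several mutually exclusive types, the result is interval-censored competing risks data. The Bangkok cohort of \citet{hudgens}, in which two HIV subtypes compete, is the standard example. Investigators wish to learn which risk factors matter for each cause.

\citet{finegray} modeled the cumulative incidence function of one cause. Likelihood methods model all causes at once. They were developed by \citet{jeong} and \citet{maolin} for right-censored data, and by \citet{li}, \citet{bakoyannis} and \citet{mlz} for interval-censored data. In particular, \citet{mlz} proved that the nonparametric maximum likelihood estimator (NPMLE) of the regression coefficients is $\sqrt n$-consistent and efficient. \citet{source} added the broken adaptive ridge (BAR) penalty \citep{dai,zhao} to this likelihood, in order to select variables for all causes jointly, and stated an oracle property.

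These results assume that the models for all causes hold together. That is a strong requirement, because cumulative incidences cannot sum to more than one. \citet{austin} fitted a Fine--Gray model to each cause of death in a cardiac cohort and obtained a total risk above one for about 5\% of the patients. \citet{bonneville} discuss how restrictive it is for several such models to hold at once. In practice the joint model is therefore a working model, and one needs to know whether joint selection is reliable when it is only that. The usual theory of misspecified likelihoods \citep{white} suggests a reassuring answer: a $\sqrt n$ rate around a least false parameter, and likelihood ratio statistics of order one for irrelevant covariates.

We show that this answer can fail badly, determine what replaces it, and give a remedy. Throughout, causes are known and covariates are time-independent. There are three contributions.
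\begin{itemize}
\item[1.] The joint log-likelihood is concave for any number of causes when every transformation parameter lies in $[0,1]$. For a common parameter this range is sharp (Theorem~\ref{t:concave}). \citet{mlz} recommend several starting values in the search for the global maximum. In this range every local maximum is global.
\item[2.] We obtain the limit theory without assuming any model, under the conditions of Section~\ref{s:asym}. The main ones are $d\ge3$ continuous covariates on a cube with nonzero limiting effects, and a closing examination preceded by a period without dropout. If few subjects remain event-free, the fit is forced into a state that we call \emph{condensed} (Theorem~\ref{t:long}). The NPMLE then converges no faster than $n^{-1/d}$, and the likelihood ratio statistic for pure noise has order $n^{1-1/d}$ and an explicit limit (Theorem~\ref{t:limit}). The usual penalties select noise with probability tending to one (Theorem~\ref{t:select}). All this occurs for data from ordinary Cox models for the cause-specific hazards (Proposition~\ref{p:example}).
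\item[3.] The likelihood keeps the total probability below one only at the censored observations \citep[cf.][Remark 1]{maolin}. Imposing the bound on the whole cube restores correct selection, even among exponentially many noise covariates. In the condensed state, under a rank condition, the constraint alone sets all noise coefficients exactly to zero (Theorem~\ref{t:coherent}).
\end{itemize}

Several ideas have precedents. For one cause, concavity is due to \citet{pratt} and \citet{burridge}; see also \citet{ekvall}. Their argument handles our failure terms but not the survival term, which couples the causes. The closest analogue of condensation is in misspecified empirical likelihood with unbounded moment functions. There \citet{schennach} proved failure of the $\sqrt n$ rate, and \citet{ghosh} quantified the weight given to an extreme observation. That a logarithmic barrier can admit singular multipliers is known in entropy optimization \citep{borwein}. Poisson limits with linear constraints appear in regression with parameter-dependent support \citep{knight,cherno}. Constraining the total probability during fitting was proposed by \citet{bakoyannis}; what we add is the convexity of the constraint and its effect on selection.

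Section~\ref{s:model} defines the model and estimators, and Section~\ref{s:concave} establishes concavity. Section~\ref{s:asym} states the asymptotic results, Section~\ref{s:example} verifies their conditions in an example, and Section~\ref{s:disc} discusses their scope. Proofs are in the Appendix.

\section{Model and Penalized Variable Selection}\label{s:model}

We observe $n$ independent copies of $(L,R,D,Z)$. If $R<\infty$, a failure from cause $D\in\{1,\dots,K\}$ occurred in $(L,R]$, where $K\ge2$. If $R=\infty$, the subject was event-free at the last examination $L$. The study closes at time $t_1$. The working model is
\[
F_k(t\mid Z)=1-\exp\bigl[-G_k\{\Lambda_k(t)e^{\beta_k^\top Z}\}\bigr],\qquad G_k(x)=r_k^{-1}\log(1+r_kx),
\]
with $G_k(x)=x$ when $r_k=0$. The values $r_k=0$ and $r_k=1$ give proportional subdistribution hazards and proportional odds.

Write $Z=(X^\top,W^\top)^\top$, where $X\in\mathbb R^d$, and $W\in\mathbb R^p$ will be noise. The analyst does not know this division. Collect the coefficients of $X$ in a $K\times d$ matrix $B$ with columns $b_j$, and those of $W$ in a $K\times p$ matrix $\Gamma$ with columns $\gamma_l$. Let $a_k=\log\Lambda_k$, a nondecreasing real function on $(0,t_1]$ with $a_k(0)=-\infty$. Put
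\[
\Phi_k(y)=1-e^{-G_k(e^y)},\qquad \phi_k=\Phi_k',\qquad S(\eta)=1-\sum_{k=1}^K\Phi_k(\eta_k).
\]
With $\eta(t)=a(t)+BX+\Gamma W$, one subject contributes
\[
\ell(a,B,\Gamma)=\begin{cases}\log[\Phi_D\{\eta_D(R)\}-\Phi_D\{\eta_D(L)\}],&R<\infty,\\ \log S\{\eta(L)\},&R=\infty,\end{cases}
\]
to the log-likelihood. The logarithm of a nonpositive number is $-\infty$.

Let $\alpha=a(t_1)$, $\psi=(\alpha,B)$ and $\theta=(\alpha,B,\Gamma)$, regarded as matrices with $K$ rows. Writing $\Pn$ for the sample mean, define the profile log-likelihood
\[
M_n(\theta)=\sup\{\Pn\ell(a,B,\Gamma):a(t_1)=\alpha\}.
\]
The NPMLE $\hat\theta$ maximizes $M_n$. Let $\beta_{(j)}$ run over the entries of $(B,\Gamma)$. The Lasso maximizes $nM_n-\tau_n\sum_j|\beta_{(j)}|$, and best subset selection maximizes $nM_n-\tau_n\#\{j:\beta_{(j)}\ne0\}$. BAR starts at $\hat\theta^{(0)}=\hat\theta$ and iterates
\begin{equation}\label{e:bar}
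\hat\theta^{(m+1)}=\arg\max_\theta\Bigl\{nM_n(\theta)-\tau_n\sum_j\beta_{(j)}^2\big/\bigl(\hat\beta^{(m)}_{(j)}\bigr)^2\Bigr\},
\end{equation}
where an entry that equals zero remains zero.

We use $|\cdot|$ and $\ip{\cdot}{\cdot}$ for the entrywise Euclidean norm and inner product, $|\cdot|_1$ for the entrywise $L_1$ norm, and $\one$ for a vector of ones.

\section{Variable Selection Based on Concave Maximization}\label{s:concave}

Let $\cC=\{\eta\in\mathbb R^K:S(\eta)\ge0\}$ and $\nu(\eta)=-\nabla S(\eta)=(\phi_1(\eta_1),\dots,\phi_K(\eta_K))^\top$.

\begin{theorem}\label{t:concave}
\textbf{(Concavity)}
\begin{itemize}
\item[(i).] If every $r_k\in[0,1]$, then $\{S>0\}$ and $\cC$ are convex, and $\log S$ has a negative definite Hessian on $\{S>0\}$. For every data set, the log-likelihood is concave in $(a,B,\Gamma)$.
\item[(ii).] Under the same assumption, except when $K=2$ and $r_1=r_2=1$, the set $\cC$ contains no line and
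\begin{equation}\label{e:strict}
\nu(\eta)^\top(\eta'-\eta)<0\qquad\text{whenever }S(\eta)=0,\ \eta'\in\cC,\ \eta'\ne\eta .
\end{equation}
\item[(iii).] If two of the $r_k$ exceed one, then $\{S>0\}$ is not convex, so $\log S$ is not concave.
\end{itemize}
\end{theorem}

In the exceptional case of (ii), $\cC$ is the half-plane $\eta_1+\eta_2\le0$. Under (i), the NPMLE, the Lasso and each step of \eqref{e:bar} are convex programs.

Suppose that the covariates take values in $[-1,1]^{d+p}$. Call $\theta$ \emph{coherent} if $\alpha+Bx+\Gamma w\in\cC$ for every $(x,w)$ in this cube, and call $\psi$ coherent if $(\psi,0)$ is. Coherence says that the fitted cumulative incidences sum to at most one at all times and covariate values. The \emph{coherent estimator} is
\begin{equation}\label{e:coh}
\tilde\theta=\arg\max\bigl\{nM_n(\theta)-\tau_n(|B|_1+|\Gamma|_1):\theta\text{ is coherent}\bigr\}.
\end{equation}
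Under (i) this is again a convex program. The constraint need only be checked at the vertices of the image of the cube in $\mathbb R^K$. That image is a zonotope, so it has $O\{(d+p)^{K-1}\}$ vertices.

\section{The Asymptotic Properties of the Joint Estimators}\label{s:asym}

The dimensions $K$, $d$ and $p\ge0$ are fixed unless stated otherwise. We use the following conditions, in which $c_0>0$ is a constant.
\begin{itemize}
\item[C1.] Every $r_k\in[0,1]$, and it is not the case that $K=2$ and $r_1=r_2=1$.
\item[C2.] We have $d\ge3$, and $X$ takes values in $[-1,1]^d$ with a density between $c_0$ and $1/c_0$.
\item[C3.] There are $\zeta>0$ and $t_0\in(0,t_1)$ with the following properties. Every failure has $L+\zeta\le R\le t_1$. Every right-censored subject has either $L\le t_0$ (a \emph{dropout}) or $L=t_1$ (a \emph{survivor}). The subdensity $f_S$ of $X$ on the event of being a survivor is continuous and positive on the cube. For each $k$,
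\[
P(D=k,\,R\le t_0\mid X)\ge c_0,\qquad P(D=k,\,t_0\le L,\,R\le t_1)\ge c_0 .
\]
\item[C4.] The vector $W$ is independent of $(L,R,D,X)$, has mean zero, and has a density on $[-1,1]^p$.
\end{itemize}
No regression model is assumed. Separated examinations and a closing examination are also assumed by \citet{mlz}; the period without dropout is additional. The other examination times may be continuous or discrete.

We say that there is a \emph{finite schedule} if the examination times take finitely many values, including $t_0$, and each cause is observed with positive probability in each interval between consecutive values, starting from zero. Set
\[
\delta_n=n^{-1/2}\ \text{ under a finite schedule},\qquad \delta_n=n^{-1/4}(\log n)^{1/2}\ \text{ otherwise}.
\]

By Lemma~\ref{l:reduce}, the function $M(\psi)=\sup\{E\ell(a,B,0):a(t_1)=\alpha\}$ has a unique maximizer $\psi^*=(\alpha^*,B^*)$, and it is coherent. The least false parameter is $\theta^*=(\psi^*,0)$. The next condition says that each coordinate of $X$ is relevant to the fit.
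\begin{itemize}
\item[C5.] No column of $B^*$ is zero.
\end{itemize}
Let $\cV=\{x\in[-1,1]^d:S(\alpha^*+B^*x)=0\}$. For $v\in\cV$ put
\[
\nu_v=\nu(\alpha^*+B^*v),\qquad A_v=\nu_v(1,v^\top),\qquad c_{vj}=v_j\nu_v^\top b_j^* .
\]
Lemmas~\ref{l:geometry} and \ref{l:score} show that $\cV$ consists of vertices of the cube and that every $c_{vj}>0$. They also show that $M$ has a one-sided gradient $g$ at $\psi^*$:
\begin{equation}\label{e:g}
M(\psi^*+\varepsilon h)=M(\psi^*)+\varepsilon\ip{g}{h}+o(\varepsilon)\quad(\varepsilon\downarrow0)
\end{equation}
whenever $\ip{A_v}{h}<0$ for all $v\in\cV$. Moreover, the set of multipliers
\[
\cM=\Bigl\{\mu\in[0,\infty)^{\cV}:g=\sum_{v\in\cV}\mu_vA_v\Bigr\}
\]
is nonempty and compact. We call the fit \emph{condensed} if the mean score $g$ is not zero. The name reflects Lemma~\ref{l:condense}: a bounded number of survivors then offset the score of all the other subjects.

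\begin{theorem}\label{t:long}
\textbf{(Few survivors force condensation)} Assume (C1)--(C3), $M(\psi^*)\ge-M_1$ and $\min_j|b_j^*|\ge b>0$. There is an $\varepsilon>0$, depending only on $K,d,r_1,\dots,r_K,c_0,M_1$ and $b$, such that the fit is condensed whenever the probability of being a survivor is at most $\varepsilon$.
\end{theorem}

To describe the condensed limit, take for each $v\in\cV$ a Poisson process $\xi_{v1}<\xi_{v2}<\cdots$ whose expected number of points in $[0,y]$ is
\[
\kappa_vy^d,\qquad \kappa_v=\frac{f_S(v)}{d!\,\prod_{j}c_{vj}} .
\]
Let $W_{vi}$ be copies of $W$, with all processes and copies independent, and define the concave random function
\[
\cL(\Gamma)=\min_{\mu\in\cM}\ \sum_{v\in\cV}\mu_v\min_{i\ge1}\bigl(\xi_{vi}-\nu_v^\top\Gamma W_{vi}\bigr).
\]
Some conclusions need a rank condition.
\begin{itemize}
\item[C6.] For every $\mu\in\cM$, the vectors $\nu_v$ with $\mu_v>0$ span $\mathbb R^K$.
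\end{itemize}

\begin{theorem}\label{t:limit}
\textbf{(Rate and limit law)} Assume (C1)--(C5). If the fit is not condensed, then $|\hat\theta-\theta^*|=O_p(\delta_n)$. If it is condensed, the following hold.
\begin{itemize}
\item[(i).] We have $|\hat\theta-\theta^*|=O_p(n^{-1/d}+\delta_n)$, and $n^{1/d}|\hat\theta-\theta^*|$ is bounded away from zero in probability. Hence the rate is exactly $n^{-1/d}$ if $d\ge5$ or there is a finite schedule. With probability tending to one, $\hat\theta$ is not coherent.
\item[(ii).] If $p\ge1$, the statistic $\mathrm{LR}_n=2n\{\sup_\theta M_n(\theta)-\sup_\psi M_n(\psi,0)\}$ satisfies
\[
n^{-(1-1/d)}\,\mathrm{LR}_n\xrightarrow{d}2\bigl\{\max_\Gamma\cL(\Gamma)-\cL(0)\bigr\},
\]
and the limit is almost surely finite and strictly positive.
\item[(iii).] If $p\ge1$, then $n^{1/d}|\hat\Gamma|$ is bounded away from zero in probability. Under (C6), $n^{1/d}\hat\Gamma\xrightarrow{d}\arg\max\cL$. This maximizer is almost surely unique and nonzero, and its law is not a point mass.
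\end{itemize}
\end{theorem}

Under a finite schedule the model has finitely many parameters and smooth links. Its maximum likelihood estimator nevertheless has a rate that worsens with the number of covariates.

\begin{theorem}\label{t:select}
\textbf{(Selection of noise)} Assume (C1)--(C5), $p\ge1$ and a condensed fit. Each conclusion below holds with probability tending to one.
\begin{itemize}
\item[(i).] For every sequence $\tau_n=o(n)$, the Lasso selects a noise covariate.
\item[(ii).] Best subset selection selects a noise covariate if $\tau_n=o(n^{1-1/d})$. It selects exactly the nonzero entries of $B^*$ if $n^{1-1/d}\ll\tau_n\ll n$.
\item[(iii).] Suppose that every entry of $B^*$ is nonzero. If $\tau_n=o(n^{1-1/d})$, the BAR iterates satisfy $\inf_m|\hat\Gamma^{(m)}|>0$. If $n^{1-1/d}\ll\tau_n\ll n$ and (C6) holds, then $\lim_m\hat\Gamma^{(m)}=0$, while every entry of $\hat B^{(m)}$ stays bounded away from zero.
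\end{itemize}
\end{theorem}

The range of failure contains AIC and BIC. It also contains every tuning sequence allowed by the oracle theorem of \citet{source}, which requires $\tau_n=o(\sqrt n)$. There is no contradiction, since that theorem concerns a correct model.

\begin{theorem}\label{t:coherent}
\textbf{(Coherent selection)} Assume (C1)--(C5), allow $p=p_n\ge1$, and let $\tau_n=o(n)$. Suppose that either
\begin{itemize}
\item[(i).] $\tau_n/\sqrt{n\log(2p_n)}\to\infty$, or
\item[(ii).] the fit is condensed, (C6) holds and $\log p_n=o(n)$.
\end{itemize}
Then $|\tilde\psi-\psi^*|=O_p(\delta_n+\tau_n/n)$. With probability tending to one, $\tilde\Gamma=0$ and no column of $\tilde B$ is zero.
\end{theorem}

Case (ii) permits $\tau_n=0$. Under a finite schedule, the constraint then improves the rate from $n^{-1/d}$ to $n^{-1/2}$ and removes all noise without a tuning parameter. When $\cV$ is empty, $p$ is fixed and $\tau_n=0$, the constraint costs nothing. Indeed $\theta^*$ is then interior to the coherent set, so Theorem~\ref{t:limit} gives $P(\tilde\theta=\hat\theta)\to1$.

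Unbounded covariates make matters worse.

\begin{proposition}\label{p:collapse}
Assume (C1), and that every failure has $L+\zeta\le R\le t_1$. Suppose that every nonempty open subset of $\mathbb R^{d+p}$ contains, with positive probability, the covariate of a survivor and of a failure from each cause. Then any estimator $\theta_n$ with $M_n(\theta_n)\ge\sup_\alpha M_n(\alpha,0,0)$ has $(B_n,\Gamma_n)\to0$ in probability.
\end{proposition}

The inequality holds for the NPMLE and for each penalized estimator of Section~\ref{s:model}. Under these assumptions, which allow normal covariates, all their regression coefficients tend to zero whatever the true effects are.

\section{A Worked Example}\label{s:example}

Let $K=2$ and $r_1=r_2\in[0,1)$; two Fine--Gray working models are a special case. Let $X$ be uniform on $[-1,1]^d$ and put $Y=d^{-1/2}\sum_jX_j$. Generate failures from the cause-specific hazards $\lambda e^{\omega Y}$ and $\lambda e^{-\omega Y}$, where $\lambda,\omega>0$ are arbitrary and fixed. Examine subjects at $t_0=1$ and at $t_1>1$. Conditions (C1)--(C3) hold with a finite schedule.

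\begin{proposition}\label{p:example}
The fit is condensed, every entry of $B^*$ is nonzero, $\cV=\{\one,-\one\}$, and (C6) holds, in each of the following cases:
\begin{itemize}
\item[(i).] $d\ge3$ is fixed and $t_1$ is sufficiently large;
\item[(ii).] $t_1>1$ is fixed and $d$ is sufficiently large.
\end{itemize}
\end{proposition}

Thus, for noise satisfying (C4), all the conclusions of Theorems~\ref{t:limit}--\ref{t:coherent} for a condensed fit apply. Case (i) allows arbitrarily weak effects. Case (ii) shows that long follow-up is not necessary: sufficiently many relevant covariates produce condensation even when failures are rare.

\section{Discussion and Concluding Remarks}\label{s:disc}

In a condensed fit the failures push the total probability upward. Only the few survivors nearest to certain corners of the covariate space resist them. These survivors lie at distance of order $n^{-1/d}$ from the corners. A noise covariate that happens to lower their fitted risk allows the fit for all other subjects to move by the same order. This explains the gain of order $n^{1-1/d}$. Once the bound is imposed on the whole cube, every noise coefficient uses up probability at some corner, and the constraint acts as a Lasso penalty.

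The constraint does not make a wrong model right. The coherent estimator targets $\psi^*$, which may be heavily shrunk. In case (ii) of the example, the proof shows that the variance of the limiting linear predictor tends to zero as $d$ grows.

Our results are asymptotic, and we report no numerical study. The limit theory does not cover missing causes, time-varying covariates, discrete relevant covariates, $d\le2$, $r_k>1$, or dropout arbitrarily close to $t_1$. With continuous examination times the bound $\delta_n$ may not be sharp. In that setting we have not proved a $\sqrt n$ rate for the coherent estimator, nor the exact rate of the whole vector $\hat\theta$ when $d$ is 3 or 4.

\section*{Appendix: Proofs of the Theorems and Propositions}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The letters $c$ and $C$ denote positive constants that may change from line to line. ``With high probability'' means with probability tending to one. Let $I$ be the indicator of being a survivor, let $u=n^{-1/d}$, and put $S_\psi(x)=S(\alpha+Bx)$. Let $\rho(x)$ be the $L_1$ distance from $x$ to the nearest vertex of the cube. Let $\iota=(\one,0)$ be the direction in $\psi$ that raises every $\alpha_k$. Since $d\ge3$,
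\[
E\rho(X)^{-2}<\infty,\qquad \delta_n^2=o(u),\qquad n^{-1}\log n=o(u^2).
\]

With $x=e^y$, direct differentiation gives
\begin{equation}\label{e:phi}
\phi_k(y)=\frac{x\{1-\Phi_k(y)\}}{1+r_kx},\qquad \frac{\phi_k'(y)}{\phi_k(y)}=\frac{1-x}{1+r_kx}.
\end{equation}
Thus $\phi_k$ is strictly log-concave with mode zero, and $\phi_k'/\phi_k$ and $\phi_k''/\phi_k$ are bounded on each half-line $(-\infty,C]$. If $r_k\le1$, Bernoulli's inequality gives
\begin{equation}\label{e:bern}
x\le\Phi_k(y)/\{1-\Phi_k(y)\},
\end{equation}
strictly when $r_k<1$. In particular $\phi_k(y)\le\min(1,e^y)$.

\begin{proof}[Proof of Theorem~\ref{t:concave}]
Fix $\eta$ with $S=S(\eta)\ge0$, and fix $h\ne0$. Put $x_k=e^{\eta_k}$, $F_k=\Phi_k(\eta_k)$, $s_k=1-F_k$, $y_k=\phi_k(\eta_k)h_k$ and $y_+=\sum_ky_k$. If $S=0$, assume that $y_+=0$ and that we are not in the exceptional case, and read $y_+^2/S$ as zero. We claim that
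\begin{equation}\label{e:key}
\frac{y_+^2}{S}+\sum_k\phi_k'(\eta_k)h_k^2=\frac{y_+^2}{S}+\sum_k\frac{1-x_k}{x_ks_k}\,y_k^2>0 .
\end{equation}
The equality is \eqref{e:phi}. Label the causes so that $x_1$ is largest. By \eqref{e:bern}, $x_k\ge1$ implies $F_k\ge1/2$. Two such indices would force $S=0$ and the exceptional case. Hence $x_k<1$ for $k\ge2$, and \eqref{e:key} is immediate if $x_1\le1$.

Let $x_1>1$, so that $s_1<1/2$ and $\sum_{k\ge2}F_k=s_1-S$. Put $w_k=x_ks_k/|1-x_k|$ and $\chi(z)=z^2/(1-2z)$. By \eqref{e:bern},
\[
w_1=s_1+\frac{s_1}{x_1-1}\ge s_1+\chi(s_1),\qquad w_k=\frac{s_k}{1-x_k}-s_k\le F_k+\chi(F_k)\quad(k\ge2).
\]
The function $\chi$ is strictly increasing and strictly superadditive on $(0,1/2)$. Therefore
\[
S+\sum_{k\ge2}w_k\le s_1+\chi(s_1-S)\le w_1 .
\]
One of these inequalities is strict, because $S>0$, or $K\ge3$, or some $r_k<1$. Applying the Cauchy--Schwarz inequality to $y_1=y_+-\sum_{k\ge2}y_k$ gives
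\[
y_1^2\le\Bigl(S+\sum_{k\ge2}w_k\Bigr)\Bigl(\frac{y_+^2}{S}+\sum_{k\ge2}\frac{y_k^2}{w_k}\Bigr).
\]
The last factor is positive since $h\ne0$. This proves \eqref{e:key}.

(i) For $S>0$, the left side of \eqref{e:key} equals $-S\,h^\top(\nabla^2\log S)h$, so the Hessian is negative definite. Now take $\eta,\eta'\in\{S>0\}$, and consider the set of $z\ge0$ for which the segment from $\eta-z\one$ to $\eta'-z\one$ lies in $\{S>0\}$. This set is relatively open and contains all large $z$. On any such segment, concavity and monotonicity give $S\ge\min\{S(\eta),S(\eta')\}$, so the set is also closed. It therefore contains zero. Thus $\{S>0\}$ and its closure $\cC$ are convex.

For a log-concave density, the probability of an interval is log-concave in its two endpoints \citep{pratt}. This handles the failure terms, since $\eta(t)$ is linear in the parameters.

(ii) Convexity gives \eqref{e:strict} with a weak inequality. If equality held, \eqref{e:key} with $h=\eta'-\eta$ would give $S(\eta+zh)<0$ for small $z>0$, contradicting convexity. If $\cC$ contained a line, it would contain the parallel line through a boundary point, contradicting \eqref{e:strict}.

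(iii) If $r_1,r_2>1$, then $\Phi_1(0)+\Phi_2(0)<1$. So there is an $\eta$ with $S(\eta)=0$ and $\eta_1,\eta_2>0$. Take $h=(1/\phi_1(\eta_1),-1/\phi_2(\eta_2),0,\dots,0)^\top$. Since $\phi_1'(\eta_1)$ and $\phi_2'(\eta_2)$ are negative, $S(\eta\pm zh)>0$ for small $z>0$.
\end{proof}

We next remove the infinite-dimensional part of the problem. Taking $B=0$ and $\Lambda_k(t)=ct$ with $c$ small shows that $\sup M>-\infty$. Fix $M_0\ge2-\sup M$, and put $\varepsilon_0=\exp(-2M_0/c_0)$. Let $\mathcal A$ be the set of nondecreasing $\bar a$ with $\bar a(t_1)=0$ and $\bar a_k(t_0)\le-\varepsilon_0$ for all $k$. Define
\[
Q_n(\theta)=\sup_{\bar a\in\mathcal A}\Pn\{(1-I)\ell(\alpha+\bar a,B,\Gamma)\},\qquad H_n(\theta)=\Pn\{I\log S(\alpha+BX+\Gamma W)\}.
\]
Define $Q$ and $H$ in the same way with $E$ in place of $\Pn$. An argument $\psi$ stands for $(\psi,0)$.

We have $\ell\le0$, and a failure from cause $k$ inside $[t_0,t_1]$ contributes at most $\log\{\alpha_k-a_k(t_0)\}$. With high probability at least $c_0n/2$ such failures occur for each $k$. On this event, $\alpha_k-a_k(t_0)\le\varepsilon_0$ implies $\Pn\ell\le-M_0$. Consequently,
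\begin{equation}\label{e:split}
M_n=Q_n+H_n\quad\text{wherever either side exceeds }-M_0 .
\end{equation}
The same holds for $M$ and $Q+H$. Let $\mathcal U$ be the set of $\theta$ with $S(\alpha-\varepsilon_0\one+Bx+\Gamma w)>0$ on the whole cube. It is open and convex, and it contains every coherent $\theta$.

\begin{lemma}\label{l:reduce}
Assume (C1)--(C4).
\begin{itemize}
\item[(i).] The functions $Q_n$ and $Q$ are finite, concave and differentiable on $\mathcal U$, and $\nabla_\Gamma Q(\psi,0)=0$. On each compact convex subset, $|\nabla Q_n|\le C$ and
\begin{equation}\label{e:semi}
-C|\theta'-\theta|^2\le Q_n(\theta')-Q_n(\theta)-\ip{\nabla Q_n(\theta)}{\theta'-\theta}\le0 .
\end{equation}
The same bounds hold for $Q$.
\item[(ii).] If $E\ell(a,B,0)>-M_0$, then $\psi$ is coherent and $|a(t_0)|+|\psi|\le C$, where $C$ depends only on $K,d,r_1,\dots,r_K,c_0,M_0$. The function $M$ has a unique maximizer.
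\item[(iii).] Uniformly on compact subsets of $\mathcal U$, we have $Q_n-Q=O_p(n^{-1/2}\log n)$ and $\nabla Q_n-\nabla Q=o_p(1)$. Also $\nabla Q_n(\theta^*)-\nabla Q(\theta^*)=O_p(\delta_n)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\Lambda^0$ be piecewise linear through $(0,0)$, $(t_0,e^{-\varepsilon_0})$ and $(t_1,1)$. Taking $\bar a_k=\log\Lambda^0$ proves finiteness. Partial maximization preserves concavity.

On a compact subset of $\mathcal U$, regard the contribution of a nonsurvivor as a function of a constant vector added to $\eta(\cdot)$. Its first two derivatives are bounded, uniformly in $\bar a$ and in the observation. For a dropout this holds because $S\ge c$. For a failure, the derivatives are formed from weighted averages of $\phi_k'/\phi_k$ and $\phi_k''/\phi_k$ over a subinterval of $(-\infty,C]$. Hence $Q_n$ is Lipschitz, and $Q_n+C|\theta|^2$ is a supremum of convex functions. A concave function with this property is differentiable and satisfies \eqref{e:semi}. The same argument applies to $Q$. Jensen's inequality and (C4) give $Q(\psi,\Gamma)\le Q(\psi,0)$, so $\nabla_\Gamma Q(\psi,0)=0$.

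We record a variant for later use. Give each subject a separate constant shift of $\eta(\cdot)$. The same argument shows that $Q_n$ is jointly differentiable in these $n$ shifts near zero, with each partial derivative bounded by $C/n$.

(ii) Coherence follows from $f_S>0$. Let $T_k$ be the $k$th coordinate of $a(t_0)+BX$. Since $\Phi_k(y)\le\min(1,e^y)$, the failures before $t_0$ give $E\max(-T_k,0)\le M_0/c_0$. So every coordinate of $\alpha+B\,EX$ is bounded below. This vector lies in $\cC$ and $K\ge2$, so its coordinates are also bounded above. Hence $E|T_k|\le C$. Condition (C2) now bounds $a(t_0)$ and $B$, and then $\alpha$.

On the closed set of coherent $\psi$, the function $Q$ is continuous and $H$ is upper semicontinuous by Fatou's lemma. So a maximizer exists. It is unique because $H$ is strictly concave where it is finite.

(iii) Write $\bar\Lambda_k=e^{\bar a_k}\in[0,1]$. A dropout contributes a bounded Lipschitz function of $\bar\Lambda(L)$ and $\alpha+BX+\Gamma W$. A failure contributes $\log\{\bar\Lambda_D(R)-\bar\Lambda_D(L)\}$ plus a bounded Lipschitz function of $\bar\Lambda(L)$, $\bar\Lambda(R)$ and $\alpha+BX+\Gamma W$. To see this, write the failure probability as the increment of $\bar\Lambda_D$ times an average of a smooth positive derivative.

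Replacing $\bar\Lambda_k$ by $(1-1/n)\bar\Lambda_k+\Lambda^0/n$ stays within $\mathcal A$ and lowers each contribution by at most $C/n$. Up to $O(1/n)$, both suprema may therefore be restricted to functions satisfying $\bar\Lambda_k(t')-\bar\Lambda_k(t)\ge c(t'-t)/n$ for $t'>t$.

Each failure interval contains a multiple $s$ of $\zeta/3$ at distance at least $\zeta/3$ from both ends. Split the failures into finitely many groups according to the first such $s$ and the cause. Within a group,
\[
\log\{\bar\Lambda_k(R)-\bar\Lambda_k(L)\}=\log\bigl(e^{f_1(R)}+e^{f_2(L)}\bigr),
\]
where $f_1=\log\{\bar\Lambda_k-\bar\Lambda_k(s)\}$ and $f_2=\log\{\bar\Lambda_k(s)-\bar\Lambda_k\}$. These functions are monotone and bounded by $C\log n$ on the relevant ranges, and the right side is Lipschitz in $(f_1,f_2)$.

Uniformly bounded monotone functions have $L_2(P)$ bracketing entropy at most $C/\varepsilon$ for every $P$. A uniformly bounded class with this entropy satisfies $E\sup|\Pn f-Ef|\le Cn^{-1/2}$ \citep[Theorems 2.7.5 and 2.14.2]{vw}. Applying these facts to our class divided by $\log n$ gives the bound for $Q_n-Q$. Difference quotients with step $n^{-1/4}(\log n)^{1/2}$, together with \eqref{e:semi}, give $\nabla Q_n-\nabla Q=O_p\{n^{-1/4}(\log n)^{1/2}\}$ uniformly on compact sets.

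Under a finite schedule, $\bar a$ is a finite-dimensional vector. The population criterion at $\theta^*$ tends to $-\infty$ when an increment tends to zero or the first value tends to $-\infty$. It is at most $-M_0$ when some $\bar a_k(t_0)=-\varepsilon_0$. So its maximum is attained in the interior. Each failure term is concave, and its second derivative in the right endpoint is strictly negative by strict log-concavity of $\phi_k$. Induction over the visits shows that the Hessian in $\bar a$ has no null vector. A Taylor expansion and concavity then place the sample maximizer within $O_p(n^{-1/2})$ of the population maximizer. The gradients of $Q_n$ and $Q$ are the partial gradients at these maximizers, so they differ by $O_p(n^{-1/2})$.
\end{proof}

\begin{lemma}\label{l:geometry}
Assume (C1), and let $\psi$ be coherent with no zero column in $B$. If $v$ is in the cube and $S_\psi(v)=0$, then $v$ is a vertex and $v_j\nu(\alpha+Bv)^\top b_j>0$ for all $j$. Moreover, $S_\psi(x)\ge c\rho(x)$ on the cube, uniformly over any compact set of such $\psi$.
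\end{lemma}

\begin{proof}
Apply \eqref{e:strict} to a change in the $j$th coordinate of $v$. If $|v_j|<1$, changes of both signs are allowed, which is impossible. If $|v_j|=1$, the inward change gives the stated inequality.

Suppose that the last assertion fails. Then there are $(\psi_m,x_m)\to(\psi,v)$ with $S_{\psi_m}(x_m)<\rho(x_m)/m$, so $S_\psi(v)=0$. By the first part, all inward partial derivatives of $S_{\psi_m}$ near the vertex $v$ are at least $c$ for large $m$. Hence $S_{\psi_m}(x_m)\ge S_{\psi_m}(v)+c\rho(x_m)\ge c\rho(x_m)$, a contradiction.
\end{proof}

\begin{lemma}\label{l:score}
Assume (C1)--(C5). Put $q(\psi,x)=\nu(\alpha+Bx)(1,x^\top)/S_\psi(x)$ and
\[
g=\nabla_\psi Q(\psi^*)-E\{Iq(\psi^*,X)\}.
\]
\begin{itemize}
\item[(i).] Expansion \eqref{e:g} holds, and $\cM$ is nonempty and compact.
\item[(ii).] For $y\in\mathbb R^{\cV}$,
\[
V(y):=\min_{\mu\in\cM}\mu^\top y=\max\{\ip{g}{h}:\ip{A_v}{h}\le y_v\text{ for all }v\in\cV\},
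\]
and there is a maximizing $h$ with $|h|\le C|y|$.
\item[(iii).] Let $\psi_n\to\psi^*$ in probability and $0\le z_n\to0$. On the event that $S_{\psi_n}(x)\ge c\rho(x)$ whenever $\rho(x)>z_n$,
\[
\nabla_\psi Q_n(\psi_n)-\Pn[I\,1\{\rho(X)>z_n\}\,q(\psi_n,X)]=g+o_p(1).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Suppose that $\ip{A_v}{h}<0$ on $\cV$. For small $\varepsilon$, the function $S_{\psi^*+\varepsilon h}$ is at least $S_{\psi^*}$ in a fixed neighborhood of $\cV$, and it is bounded away from zero elsewhere. The difference quotients of $\log S$ are thus dominated by $C/\rho(X)$. Dominated convergence and the population version of \eqref{e:split} give \eqref{e:g}.

Optimality gives $\ip{g}{h}\le0$. Replacing $h$ by $h-\varepsilon\iota$ and letting $\varepsilon\downarrow0$ extends this to every $h$ with $\ip{A_v}{h}\le0$ on $\cV$. Farkas' lemma shows that $\cM$ is nonempty. It is bounded because the first column of $g$ is $\sum_v\mu_v\nu_v$ and every $\nu_v$ has positive entries.

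(ii) A large negative multiple of $\iota$ is feasible, so the identity is linear programming duality. A minimal optimal face is the solution set of a subsystem of the equations $\ip{A_v}{h}=y_v$. There are finitely many subsystems, and the solution of least norm is linear in $y$.

(iii) On $\{\rho\ge\varepsilon\}$ use uniform continuity and the law of large numbers. The remaining terms are bounded by $C\,\Pn[\rho(X)^{-1}1\{\rho(X)<\varepsilon\}]$, whose mean tends to zero with $\varepsilon$. Lemma~\ref{l:reduce} handles $\nabla_\psi Q_n$.
\end{proof}

For a survivor $i$ and $v\in\cV$, define
\[
e_{vi}=u^{-1}\nu_v^\top B^*(v-X_i)=u^{-1}\sum_jc_{vj}|X_{ij}-v_j| .
\]
Let $\cL_n(\Gamma)=V\{y(\Gamma)\}$, where $y_v(\Gamma)=\min_i(e_{vi}-\nu_v^\top\Gamma W_i)$ and the minimum is over survivors. This function is concave and Lipschitz with a nonrandom constant.

\begin{lemma}\label{l:poisson}
Assume (C1)--(C5) and $g\ne0$.
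\begin{itemize}
\item[(i).] We have $(\cL_n,\sup\cL_n)\xrightarrow{d}(\cL,\max\cL)$, for uniform convergence on compact sets. With high probability $\sup\cL_n$ is attained at some $\Gamma_n=O_p(1)$.
\item[(ii).] Almost surely $\cL(0)>0$, and $\cL$ is differentiable at zero with every partial derivative nonzero.
\item[(iii).] Under (C6) and $p\ge1$, almost surely $\cL(\Gamma)\to-\infty$ as $|\Gamma|\to\infty$, and $\cL$ has a unique maximizer. Its law is not a point mass.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The region $\{x:\sum_jc_{vj}|x_j-v_j|\le uy\}$ of the cube is, for large $n$, a simplex of volume $y^d/(n\,d!\prod_jc_{vj})$. So the expected number of survivors with $e_{vi}\le y$ and $W_i\in A$ tends to $\kappa_vy^dP(W\in A)$. For different $v$ these regions are eventually disjoint. Hence the point processes $\{(e_{vi},W_i)\}$ converge jointly to the independent processes $\{(\xi_{vi},W_{vi})\}$. For bounded $\Gamma$, only points within a bounded distance of the lowest one affect the minima. Continuous mapping gives $\cL_n\xrightarrow{d}\cL$.

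Let $\cV_+$ be the set of $v$ with $\mu_v>0$ for some $\mu\in\cM$. Both $\cL_n$ and $\cL$ are unchanged when the columns of $\Gamma$ are projected onto the span of $\{\nu_v:v\in\cV_+\}$. By convexity, some $\mu\in\cM$ is positive on all of $\cV_+$. By (C4), zero is almost surely interior to the convex hull of finitely many $W_{vi}$, for each $v$. It follows that $\cL\to-\infty$ at infinity on the projected subspace. Locally uniform convergence of concave functions to such a limit implies convergence of the maxima and boundedness of the maximizers in that subspace.

(ii) Since $0\notin\cM$, we have $\cL(0)>0$. For $\Gamma$ near zero, each inner minimum is attained at $i=1$. The function $V$ is piecewise linear and $(\xi_{v1})_v$ has a density. So $V$ is almost surely differentiable at this point, with a gradient $\mu\in\cM$ that depends only on the $\xi_{v1}$. Therefore
\[
\frac{\partial\cL}{\partial\Gamma_{kl}}(0)=-\sum_v\mu_v\,\nu_{v,k}\,W_{v1,l}.
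\]
Given the $\xi_{v1}$, this variable has a density and mean zero.

(iii) Under (C6) the subspace in (i) is the whole space. Locally, $\cL$ is a minimum of finitely many affine functions. At a maximizer, some convex combination of the active ones is constant. This gives a finite set $J$ of pairs $(v,i)$ and weights $\pi_{vi}>0$ such that
\begin{equation}\label{e:dual}
\sum_J\pi_{vi}A_v=g,\qquad\sum_J\pi_{vi}\nu_vW_{vi}^\top=0,\qquad\sum_J\pi_{vi}\xi_{vi}=\max\cL .
\end{equation}

For a fixed $J$, consider the map $(\pi,(W_{vi})_J)\mapsto\sum_J\pi_{vi}\nu_vW_{vi}^\top$, where $\pi$ ranges over the positive solutions of the first equation. By (C6), its derivative in the $W_{vi}$ is surjective. The transversality theorem \citep[Chapter 2]{gp} says that, for Lebesgue almost all $(W_{vi})_J$, zero is then a regular value of the map in $\pi$ alone. There are countably many $J$. So almost surely, for the set $J$ in \eqref{e:dual}, every $K\times p$ matrix can be written as $T=\sum_J\dot\pi_{vi}\nu_vW_{vi}^\top$ with $\sum_J\dot\pi_{vi}A_v=0$.

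Let $\Gamma$ be any maximizer, and let $h$ solve the corresponding program in Lemma~\ref{l:score}(ii). The numbers $\xi_{vi}-\nu_v^\top\Gamma W_{vi}-\ip{A_v}{h}$ are nonnegative. By \eqref{e:dual} their $\pi$-weighted sum is zero, so they vanish on $J$. Hence $\ip{T}{\Gamma}=\sum_J\dot\pi_{vi}\xi_{vi}$ for every $T$, which determines $\Gamma$.

Finally, if the maximizer were a constant $\Gamma_0$, concavity and (ii) would give $\ip{\nabla\cL(0)}{\Gamma_0}>0$ almost surely. But this variable has mean zero.
\end{proof}

Write $N_n(\theta)=(Q_n+H_n)(\theta)-(Q_n+H_n)(\theta^*)$ and $\Delta=\theta-\theta^*$. We have $(Q_n+H_n)(\theta^*)\to M(\psi^*)\ge2-M_0$ in probability. By \eqref{e:split}, with high probability $N_n(\theta)=M_n(\theta)-M_n(\theta^*)$ wherever either side is at least $-1$. We may therefore work with $N_n$.

\begin{lemma}\label{l:local}
Assume (C1)--(C5). The following hold with high probability, with $O_p$ terms that are uniform in the parameter.
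\begin{itemize}
\item[(i).] In a fixed ball around $\theta^*$,
\begin{equation}\label{e:up}
N_n(\theta)\le\ip{g}{\psi-\psi^*}+O_p(\delta_n)|\Delta|-c|\Delta|^2 .
\end{equation}
If also $g\ne0$ and $N_n(\theta)>-\infty$, then, with $\sigma=1+C|\Delta|$,
\begin{equation}\label{e:lp}
\ip{g}{\psi-\psi^*}\le u\sigma\,\cL_n\{\Gamma/(u\sigma)\}.
\end{equation}
\item[(ii).] For each sufficiently small fixed $\varepsilon>0$, we have $N_n(\theta)\le-c\varepsilon^2$ whenever $|\Delta|\ge\varepsilon$.
\item[(iii).] If $g\ne0$, then for $\Gamma$ in any fixed bounded set there is $\psi_n(\Gamma)=\psi^*+O_p(u)$ with
\begin{equation}\label{e:low}
N_n(\psi_n(\Gamma),u\Gamma)\ge u\cL_n(\Gamma)-O_p(u^2+u\delta_n).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma~\ref{l:geometry}, the summands of $\nabla H_n(\theta^*)$ have finite variance. By (C4), their $\Gamma$ components have mean zero. Together with Lemma~\ref{l:reduce}, this gives
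\begin{equation}\label{e:grad}
\nabla N_n(\theta^*)=(g,0)+O_p(\delta_n).
\end{equation}
Bound $Q_n$ and each survivor's term by its tangent plane. For survivors with $X_i\in[-1/2,1/2]^d$ and small $\Delta$, Theorem~\ref{t:concave}(i) improves the bound by $c|\Delta(1,Z_i^\top)^\top|^2$. The second moment matrix of $(1,Z^\top)^\top$ on this event is positive definite. This proves \eqref{e:up}.

If $N_n(\theta)>-\infty$, then $\alpha+BX_i+\Gamma W_i\in\cC$ for every survivor. The supporting hyperplane at $\alpha^*+B^*v$ gives
\[
\ip{A_v}{\psi-\psi^*}\le\nu_v^\top B(v-X_i)-\nu_v^\top\Gamma W_i\le u\sigma e_{vi}-\nu_v^\top\Gamma W_i .
\]
The second inequality uses $c_{vj}>0$. Minimize over $i$, multiply by $\mu_v$, sum over $v$, and minimize over $\mu\in\cM$. This gives \eqref{e:lp}.

(ii) By (i) and $\sup\cL_n=O_p(1)$, we have $N_n\le o_p(1)-c\varepsilon^2$ on the sphere $|\Delta|=\varepsilon$. Concavity and $N_n(\theta^*)=0$ extend the bound outside the sphere.

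(iii) Work on an event of probability arbitrarily close to one on which every $\min_ie_{vi}$ lies between two positive constants. Let $h$ be a bounded solution of the program in Lemma~\ref{l:score}(ii) for $y(\Gamma)$. Set
\[
\psi_n(\Gamma)=\psi^*+uh-C_1u^2\iota ,
\]
where $C_1$ will be chosen below. Let $S_i$ and $S_i'$ be the values of $S$ for survivor $i$ at $\theta^*$ and at $(\psi_n(\Gamma),u\Gamma)$. For large $n$, every linear predictor moves by $O(u)$, and $S$ changes by at most $C_2u$ along the way. These bounds do not depend on $C_1$.

If $S_i>2C_2u$, the remainder in the first-order expansion of $\log S_i'-\log S_i$ in the parameter is at least $-Cu^2/S_i^2$. These remainders contribute $O_p(u^2)$ to $H_n$.

If $S_i\le2C_2u$, then $X_i$ is within $O(u)$ of some $v\in\cV$ by Lemma~\ref{l:geometry}. There are $O_p(1)$ such survivors, and each has $S_i\ge cu$. Expanding $S$ at $\alpha^*+B^*v$ gives
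\[
S_i'=u\bigl(e_{vi}-\nu_v^\top\Gamma W_i-\ip{A_v}{h}\bigr)+C_1u^2\nu_v^\top\one+O(u^2)\ge u^2
\]
for $C_1$ large. So each of these remainders is at least $-C\log n$, and together they contribute $O_p(n^{-1}\log n)=o_p(u^2)$.

Now use \eqref{e:semi}, \eqref{e:grad} and $\ip{g}{h}=\cL_n(\Gamma)$ to obtain \eqref{e:low}.
\end{proof}

Part (ii), upper semicontinuity and strict concavity of $H_n$ also show that, with high probability, the concave maximization problems below have unique solutions.

\begin{lemma}\label{l:condense}
Assume (C1)--(C3), (C5) and $g\ne0$. Let $\check\psi$ maximize $nM_n(\psi,0)-\tau_n|B|_1$, where $0\le\tau_n=o(n)$. Then $O_p(1)$ survivors contribute $-n\{g+o_p(1)\}$ to the total score at $\check\psi$, and
\[
\min_{i:I_i=1}S_{\check\psi}(X_i)=O_p(1/n).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{l:local}(ii) gives $\check\psi\to\psi^*$ in probability. Stationarity gives $\nabla_\psi N_n(\check\psi)=o(1)$. For $v\in\cV$, the nearest survivor is at distance $O_p(u)$ and has positive fitted survival probability. So $S_{\check\psi}(v)\ge-O_p(u)$. The inward derivatives near $v$ are at least $c$, and hence $S_{\check\psi}(x)\ge c\rho(x)-O_p(u)$ on the cube.

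For $C$ large, Lemma~\ref{l:score}(iii) therefore applies with $z_n=Cu$ on an event of probability arbitrarily close to one. The $O_p(1)$ survivors with $\rho(X_i)\le Cu$ must supply the missing $-g+o_p(1)$ of the mean score. Each supplies at most $C/\{nS_{\check\psi}(X_i)\}$ in norm, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:long}]
Take $M_0=M_1+2$. All constants in this proof depend only on the quantities listed in the theorem. By Lemma~\ref{l:reduce}(ii), $\psi^*$ lies in a fixed compact set to which Lemma~\ref{l:geometry} applies. The Cauchy--Schwarz inequality gives
\[
|E\{Iq(\psi^*,X)\}|\le CE\{I/\rho(X)\}\le CP(I=1)^{1/2}.
\]
It remains to prove that $\partial Q(\psi^*)/\partial\alpha_1\ge c$.

Let $a$ nearly attain $Q(\psi^*)$, and put $y_0=a_1(t_0)$. Then $\varepsilon_0\le\alpha_1^*-y_0\le C$. Choose $C_1\ge1$ to bound $|\phi_1'/\phi_1|$ on a half-line containing all arguments below, and let
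\[
\chi(y)=\exp\{C_1\max(y-y_0,0)\}-1 .
\]
Replace $a_1$ by $a_1+\varepsilon\chi(a_1)$. This preserves monotonicity and the restriction defining $\mathcal A$, and it does not affect dropouts. With $z$ the first coordinate of $B^*X$, the probability of a failure interval for cause 1 becomes
\[
\int_{a_1(L)}^{a_1(R)}\phi_1\{y+\varepsilon\chi(y)+z\}\,\{1+\varepsilon\chi'(y)\}\,dy .
\]
The integrand is unchanged for $y<y_0$. For $y>y_0$ we have $\chi'=C_1(\chi+1)$, so for small $\varepsilon$ it is multiplied by at least
\[
e^{-\varepsilon C_1\chi}(1+\varepsilon C_1\chi+\varepsilon C_1)\ge1+\varepsilon/2 .
\]
By (C3), the mean contribution of the nonsurvivors rises by at least $c_0\log(1+\varepsilon/2)$. Meanwhile $\alpha_1$ rises by $\varepsilon'=\varepsilon\chi(\alpha_1^*)\in[c\varepsilon,C\varepsilon]$. Fix a small $\varepsilon'$, choose $\varepsilon$ accordingly, and let $a$ approach the supremum. It follows that $Q$ rises by at least $c\varepsilon'$, as required.
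\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:limit}]
Lemma~\ref{l:local}(ii) gives consistency. If $g=0$, then \eqref{e:up} and $N_n(\hat\theta)\ge0$ give $|\hat\theta-\theta^*|=O_p(\delta_n)$.

Let $g\ne0$ and $\Delta=\hat\theta-\theta^*$. Apply \eqref{e:low} at the maximizer $\Gamma_n$ of $\cL_n$, and then \eqref{e:up} and \eqref{e:lp} at $\hat\theta$:
\[
u\sup\cL_n-O_p(u^2+u\delta_n)\le N_n(\hat\theta)\le u(1+C|\Delta|)\sup\cL_n+O_p(\delta_n)|\Delta|-c|\Delta|^2 .
\]
Hence $|\Delta|=O_p(u+\delta_n)$ and
\begin{equation}\label{e:value}
N_n(\hat\theta)=u\sup\cL_n+o_p(u).
\end{equation}
By \eqref{e:up} and $\delta_n^2=o(u)$,
\[
|g|\,|\Delta|\ge\ip{g}{\hat\psi-\psi^*}\ge u\{\cL_n(0)-o_p(1)\}.
\]
Since $\cL(0)>0$, this gives the lower bound on the rate. It also shows that $\hat\theta$ is not coherent, because every coherent $\theta$ has $\ip{A_v}{\psi-\psi^*}\le0$ on $\cV$, and hence
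\begin{equation}\label{e:neg}
\ip{g}{\psi-\psi^*}\le0 .
\end{equation}
This proves (i).

The same argument with $\Gamma=0$ gives $\sup_\psi N_n(\psi,0)=u\cL_n(0)+o_p(u)$. Subtracting this from \eqref{e:value} and using Lemma~\ref{l:poisson}(i) and (ii) proves (ii).

Finally, \eqref{e:up}, \eqref{e:lp} and \eqref{e:value} give $\cL_n\{\hat\Gamma/(u\sigma)\}\ge\sup\cL_n-o_p(1)$, with $\sigma=1+o_p(1)$. The Lipschitz property yields $|\hat\Gamma|/u\ge c\{\sup\cL_n-\cL_n(0)\}-o_p(1)$. Under (C6), the limit $\cL$ has a unique maximizer by Lemma~\ref{l:poisson}(iii). Approximate maximizers of locally uniformly convergent concave functions converge to it, which proves (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:select}]
(i) If the Lasso has $\Gamma=0$, it equals $(\check\psi,0)$, and $|\partial N_n(\check\psi,0)/\partial\Gamma_{11}|\le\tau_n/n$. By Lemma~\ref{l:reduce}, the part of this derivative coming from $Q_n$ is $o_p(1)$. The remaining part is
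\[
-\sum_{i:I_i=1}\frac{\phi_1\{(\check\alpha+\check BX_i)_1\}}{nS_{\check\psi}(X_i)}\,W_{i1}.
\]
The coefficients do not depend on the $W_i$. By Lemma~\ref{l:condense}, the largest is bounded away from zero in probability. Condition on the data without noise and on all $W_{i1}$ except the one with the largest coefficient. That remaining variable has a density. So the limit superior of the probability that the sum lies in $[-\varepsilon,\varepsilon]$ tends to zero with $\varepsilon$. Since $\tau_n/n\to0$, the Lasso has $\Gamma=0$ with probability tending to zero.

(ii) If $\tau_n=o(nu)$, Theorem~\ref{t:limit}(ii) shows that, with high probability, $\hat\theta$ has a larger penalized value than every fit with $\Gamma=0$. If $nu\ll\tau_n\ll n$, comparison with $\theta^*$ and Lemma~\ref{l:local}(ii) show that the selected fit is consistent. It therefore includes every nonzero entry of $B^*$. Any further entry costs $\tau_n$, while the total gain over $\theta^*$ is $O_p(nu)$ by \eqref{e:value}.

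(iii) First let $\tau_n=o(nu)$. Let $E_{kl}$ be the coordinate matrices. By Lemma~\ref{l:poisson}, for $\varepsilon$ small the following event has limiting probability arbitrarily close to one: for every $(k,l)$ there is $|s_{kl}|\le1$ with
\[
\cL_n(s_{kl}E_{kl})\ge\cL_n(0)+4\varepsilon .
\]
Work on this event. By \eqref{e:low}, with high probability the points $\theta_{kl}=(\psi_n(s_{kl}E_{kl}),us_{kl}E_{kl})$ satisfy $N_n(\theta_{kl})\ge u\{\cL_n(0)+3\varepsilon\}$. Hence $\hat\theta$ lies in
\[
\mathcal G=\bigl\{\theta:N_n(\theta)\ge u\{\cL_n(0)+2\varepsilon\}\bigr\}.
\]
By Lemma~\ref{l:local}(ii), $\sup_{\mathcal G}|\Delta|=o_p(1)$, so the entries of $B$ are bounded away from zero on $\mathcal G$. By \eqref{e:up} and \eqref{e:lp}, $\cL_n\{\Gamma/(u\sigma)\}\ge\cL_n(0)+\varepsilon$ on $\mathcal G$. Thus every point of $\mathcal G$ has an entry with $|\Gamma_{kl}|\ge c\varepsilon u$.

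Suppose that $\hat\theta^{(m)}\in\mathcal G$, and choose such an entry $(k,l)$. The penalty of $\theta_{kl}$ in \eqref{e:bar} is at most $C(1+\varepsilon^{-2})\tau_n$, which is less than $nu\varepsilon$ for large $n$. Therefore $\hat\theta^{(m+1)}\in\mathcal G$. None of the events used depends on $m$, so induction gives $\inf_m|\hat\Gamma^{(m)}|\ge c\varepsilon u$.

Now let $nu\ll\tau_n\ll n$ and assume (C6). Fix a small ball around $\theta^*$. If $\hat\theta^{(m)}$ is in this ball, the penalty of $\theta^*$ is at most $C\tau_n=o(n)$. By Lemma~\ref{l:local}(ii), $\hat\theta^{(m+1)}$ is in the ball too. So with high probability all iterates stay there.

Stationarity in the unpenalized coordinate $\alpha_k$ gives $\Pn(I\phi_k/S)=\partial Q_n/\partial\alpha_k\le C$ at each iterate. Since the noise is bounded, $|\partial N_n/\partial\Gamma_{kl}|\le C$ there. Stationarity in $\Gamma_{kl}$ now yields
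\[
|\hat\Gamma_{kl}^{(m+1)}|\le C(n/\tau_n)\,|\hat\Gamma_{kl}^{(m)}|^2 .
\]
By Theorem~\ref{t:limit}(iii), $\hat\Gamma^{(0)}=O_p(u)$. Since $nu/\tau_n\to0$, with high probability every entry is at least halved at every step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:coherent}]
Let $\bar\psi$ solve \eqref{e:coh} subject to $\Gamma=0$. It does not depend on the $W_i$. Compare it with $\psi^*$, using Lemma~\ref{l:local} with $p=0$ and \eqref{e:neg}. This gives
\[
c|\bar\psi-\psi^*|^2\le\{O_p(\delta_n)+C\tau_n/n\}\,|\bar\psi-\psi^*| .
\]
So $\bar\psi$ has the asserted rate, and with high probability $\bar B$ has no zero column. It remains to show that $(\bar\psi,0)$ solves the full problem.

By Lemma~\ref{l:geometry}, $S_{\bar\psi}\ge c\rho$. By the variant recorded in the proof of Lemma~\ref{l:reduce}(i),
\[
T_l:=\nabla_{\gamma_l}M_n(\bar\psi,0)=\frac1n\sum_{i=1}^nU_iW_{il},
\]
where the vectors $U_i$ do not depend on the noise and $|U_i|\le C/\rho(X_i)$. Thus $\sum_i|U_i|^2=O_p(n)$. Hoeffding's inequality, applied conditionally, and a union bound give
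\begin{equation}\label{e:hoeff}
\max_l|T_l|=O_p\bigl\{\sqrt{\log(2p_n)/n}\bigr\}.
\end{equation}

Coherence of $\psi$ is equivalent to the finitely many constraints $S_\psi(v)\ge0$ at the vertices. The direction $-\iota$ strictly increases all of them, so Lagrange multipliers exist. With high probability only vertices in $\cV$ can be active. Hence
\[
\nabla_\psi M_n(\bar\psi,0)-(\tau_n/n)\,\Xi=\sum_{v\in\cV}\bar\mu_v\bar A_v .
\]
Here $\Xi$ is a subgradient of $\psi\mapsto|B|_1$, the quantities $\bar\nu_v$ and $\bar A_v$ are evaluated at $\bar\psi$, and $\bar\mu_v\ge0$ vanishes unless $S_{\bar\psi}(v)=0$.

Let $\theta$ be coherent and $\bar\mu_v>0$. Choose $w_l=\operatorname{sign}(\bar\nu_v^\top\gamma_l)$. The supporting hyperplane at $\bar\alpha+\bar Bv$, applied to $\alpha+Bv+\Gamma w\in\cC$, gives
\[
\ip{\bar A_v}{\psi-\bar\psi}\le-\sum_l|\bar\nu_v^\top\gamma_l| .
\]
By concavity, the objective at $\theta$ minus the objective at $(\bar\psi,0)$ is therefore at most $n$ times
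\begin{equation}\label{e:gap}
\sum_l\Bigl\{T_l^\top\gamma_l-\frac{\tau_n}{n}|\gamma_l|_1-\sum_{v\in\cV}\bar\mu_v|\bar\nu_v^\top\gamma_l|\Bigr\}.
\end{equation}

In case (i), \eqref{e:hoeff} shows that with high probability \eqref{e:gap} is negative for every $\Gamma\ne0$.

In case (ii), Lemma~\ref{l:score}(iii) with $z_n=0$ gives $\sum_v\bar\mu_v\bar A_v\to g$. So $\bar\mu$ is bounded, and its distance from $\cM$ tends to zero in probability. By (C6) and compactness, with high probability $\sum_v\bar\mu_v|\bar\nu_v^\top\gamma|\ge c|\gamma|$ for all $\gamma\in\mathbb R^K$. Since $\max_l|T_l|=o_p(1)$, \eqref{e:gap} is again negative for every $\Gamma\ne0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:collapse}]
The fit with zero coefficients and $\Lambda_k(t)=ct$ shows that $M_n(\theta_n)\ge-C$. With high probability, every orthant contains at least $cn$ failures from each cause. For each $k$ there is an orthant on which $\beta_k^\top z\le0$. A failure from cause $k$ there contributes at most $\log\Phi_k(\alpha_k)$, and all other contributions are nonpositive. Hence every $\alpha_k\ge-C_1$ for a constant $C_1$.

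For any fixed $s>0$, the convex hull of the survivors' covariates contains $\{|z|\le s\}$ with high probability. The set $\cC$ is convex and is preserved when coordinates are lowered. So, for $|z|\le s$, the vector $(B_n,\Gamma_n)z$ lies in
\begin{equation}\label{e:sym}
\{y:-C_1\one+y\in\cC\text{ and }-C_1\one-y\in\cC\}.
\end{equation}
This set is closed, convex and symmetric, and it contains no line by Theorem~\ref{t:concave}(ii). It is therefore bounded. Thus $|(B_n,\Gamma_n)|\le C/s$ with high probability, and $s$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:example}]
Write $\Phi$ and $\phi$ for the common link and its density. The distribution is invariant under permutations of $X$, and under exchanging the causes together with $X\mapsto-X$. By uniqueness, the least false predictors at $t_1$ are $\alpha\pm\beta Y$ for scalars $\alpha$ and $\beta$. By concavity, those at $t_0$ may be taken to be $a_0\pm\beta Y$. Coherence at $X=0$ gives $\alpha\le\alpha^\circ:=\Phi^{-1}(1/2)<0$.

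Given $Y=y$, let $p_1(y)$ and $p_2(y)$ be the probabilities of failure from cause 1 in the two intervals, and let $p_3(y)$ be the probability of survival. The mean log-likelihood is $f+E\{p_3(Y)\log S(\alpha+\beta Y,\alpha-\beta Y)\}$, where
\[
f(a_0,\alpha,\beta)=2E\bigl[p_1(Y)\log\Phi(a_0+\beta Y)+p_2(Y)\log\{\Phi(\alpha+\beta Y)-\Phi(a_0+\beta Y)\}\bigr].
\]
Each of $p_1$ and $p_2$ is $e^{\omega y}$ times a positive even function, so $E\{Yp_j(Y)\}>0$ for $j=1,2$. Since $\phi$ increases on $(-\infty,0]$, for $a_0<\alpha\le0$ we have
\begin{equation}\label{e:pos}
\frac{\partial f}{\partial\beta}(a_0,\alpha,0)=2E\{Yp_1(Y)\}\frac{\phi(a_0)}{\Phi(a_0)}+2E\{Yp_2(Y)\}\frac{\phi(\alpha)-\phi(a_0)}{\Phi(\alpha)-\Phi(a_0)}>0 .
\end{equation}
This also holds when $t_1=\infty$, and when $Y$ is centered normal.

(i) The constants $c_0$ and $M_1$ can be chosen uniformly in $t_1\ge2$. So the maximizers stay in a compact subset of $\{a_0<\alpha\}$, on which $f$ converges uniformly to a limit $f_\infty$ as $t_1\to\infty$. Suppose that $\beta\to0$ along a sequence $t_1\to\infty$. Along that sequence,
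\[
\limsup M(\psi^*)\le\max\{f_\infty(a_0,\alpha,0):a_0<\alpha\le\alpha^\circ\}=f_\infty(a^\circ,\alpha^\circ,0)
\]
for some $a^\circ<\alpha^\circ$.

We have $S(\alpha^\circ+y,\alpha^\circ-y)=O(y^2)$. So for $C$ large and $\varepsilon>0$ small, the point $(a^\circ,\alpha^\circ-C\varepsilon^2,\varepsilon)$ has $S>0$ on the whole cube. Its survivor term tends to zero as $t_1\to\infty$. By \eqref{e:pos}, its value of $f_\infty$ exceeds $f_\infty(a^\circ,\alpha^\circ,0)$, a contradiction. Thus $|\beta|$ is bounded away from zero for large $t_1$, and Theorem~\ref{t:long} gives condensation.

(ii) Now $p_1,p_2,p_3$ do not depend on $d$. The variable $Y$ converges in law to $N(0,1/3)$ with bounded moments, and $M(\psi^*)\ge-C$ uniformly in $d$. All terms in the mean log-likelihood are nonpositive. The first failure term, restricted to $\beta Y\le0$, gives $a_0\ge-C$. The second gives $\alpha-a_0\ge c$. Symmetry and log-concavity give $S(\alpha+y,\alpha-y)\le S(\alpha,\alpha)$, so the survivor term gives $S(\alpha,\alpha)\ge c$.

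Coherence at $X=\pm\one$ and the boundedness of \eqref{e:sym} imply $|\beta|\sqrt d\le C$. So $\beta Y$ is bounded and tends to zero in probability. By \eqref{e:pos} and uniform integrability, $\liminf_{d\to\infty}\partial f/\partial\beta>0$ at the maximizer.

Let $\bar X=Y/\sqrt d$. The set $\cC$ contains $(\alpha+c)\one$ and the predictors at $X=\pm\one$. By convexity it contains $(\alpha+\beta Y,\alpha-\beta Y)^\top+c(1-|\bar X|)\one$. Hence $S(\alpha+\beta Y,\alpha-\beta Y)\ge c(1-|\bar X|)$. The survivors' contribution to the mean score for $\beta$ satisfies
\[
\Bigl|E\,\frac{p_3(Y)\,Y\{\phi(\alpha-\beta Y)-\phi(\alpha+\beta Y)\}}{S(\alpha+\beta Y,\alpha-\beta Y)}\Bigr|\le C|\beta|\,\{EY^4\}^{1/2}\{E(1-|\bar X|)^{-2}\}^{1/2}.
\]
Since $\bar X=E\{(X_1+X_2+X_3)/3\mid\bar X\}$, Jensen's inequality bounds the last expectation by its finite value for $d=3$. So this contribution tends to zero, and the total mean score for $\beta$ is positive for large $d$. If $\beta=0$, the maximizer would be interior to the coherent set, which is impossible with a nonzero score. Hence $\beta\ne0$ and $g\ne0$.

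In both cases the image of the cube is a segment, and by \eqref{e:strict} only its endpoints can lie on the boundary of $\cC$. Condensation and symmetry give $\cV=\{\one,-\one\}$. The two normals are obtained from each other by exchanging coordinates. By \eqref{e:strict} they are not parallel. The first column of $g$ has equal coordinates by symmetry, so the multiplier is unique and has equal components. These are positive since $g\ne0$. This proves (C6).
\end{proof}

\end{document}
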